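\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\begin{document}

\title{Delta Peaks in the Spectral Density \\ of Scale Free Networks \\ with a Diverging Mean Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectral density of the static model of scale free networks, with mean degree $p$ and degree exponent $1+1/\alpha$, has been calculated by the effective medium approximation (EMA) and by an expansion in $1/p$. We examine how far these descriptions extend. After the limit of infinite size, we let $\alpha\to1$ with $q=p(1-\alpha)^2$ fixed, so that all the expected degrees diverge. We prove that the spectral distribution converges, and that the limit has a delta peak at $\theta$ if and only if $\theta$ is an eigenvalue of a tree with fewer than $1/q$ nodes. The logarithm of the weight of each peak is evaluated asymptotically above, at and just below its threshold. The smoothed density at the band center stays bounded if and only if $q>1$. It follows that the error of EMA in the Kolmogorov distance does not vanish for any $q<1$, and that the known formula for $p\to\infty$ is asymptotically exact in that distance if and only if $p(1-\alpha)^2\to\infty$.
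\end{abstract}

\newpage

\section{Introduction}

In a scale free network the degrees follow a power law, and a few hubs carry a large share of the edges \cite{BA}. The static model of Goh, Kahng and Kim \cite{GKK} produces such networks from two parameters. One is the mean degree $p$. The other is a number $0<\alpha<1$, which fixes the degree exponent $\lambda=1+1/\alpha$.

The spectral density of the adjacency matrix of this model was found by Rodgers, Austin, Kahng and Kim in the limit $p\to\infty$ \cite{RAKK}. Limit laws of that type were later proved by Dembo, Lubetzky and Zhang for networks whose normalised degrees are uniformly integrable \cite{DLZ}, and by Avena, Hazra and Malhotra for bounded connection kernels \cite{AHM}. Nagao and Rodgers \cite{NR} treated a finite $p$ with the effective medium approximation (EMA) of Semerjian and Cugliandolo \cite{SC}. They obtained an integral equation and expanded its solution in $1/p$. Their value at the band center can be rearranged as
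\begin{equation}\label{nr}
\rho(0)\simeq\frac{1}{\pi(1+\alpha)\sqrt q}
\left\{1+\frac{1+2\alpha+2\alpha^2}{2(1+2\alpha)(1+\alpha)^2}\,\frac1q\right\},
\qquad q=p(1-\alpha)^2 .
\end{equation}
The correction is thus governed by $q$. When $\lambda$ is close to $2$, this is much smaller than both $p$ and the lowest expected degree $p(1-\alpha)$. Formula (\ref{nr}) therefore raises the question of what the spectrum is when all the expected degrees are large but $q$ is finite.

At fixed $p$ and $\alpha$, the spectrum contains a delta peak at every eigenvalue of every finite tree. Such peaks are familiar from the work of Kirkpatrick and Eggarter \cite{KE} and of Bauer and Golinelli \cite{BG}, and their positions are all the totally real algebraic integers \cite{S1}. Bordenave, Lelarge and Salez gave a variational formula for the weight of the peak at zero \cite{BLS1,BLS2}. Salez \cite{S2} expressed the weight of any peak through the support of the eigenvectors. He also introduced the tree complexity $n(\theta)$, the least number of nodes of a tree with eigenvalue $\theta$. For unimodular trees with degrees between $d_{\min}\ge3$ and $d_{\max}<\infty$, he showed that a peak at $\theta$ requires $n(\theta)<(d_{\max}-2)/(d_{\min}-2)$. That condition is only necessary, and it does not apply to unbounded degrees.

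In this paper we let the number of nodes tend to infinity and then let $\alpha\to1$ with $q$ fixed. We prove that the spectral distribution has a limit $\nu_q$, and that
\begin{equation}\label{main}
\nu_q(\{\theta\})>0\quad\Longleftrightarrow\quad q\,n(\theta)<1 .
\end{equation}
Hence a finite and explicit set of peaks survives, although all the expected degrees diverge. The first thresholds are as follows.
\[
\begin{array}{c|cccc}
\text{position of the peak} & 0 & \pm1 & \pm\sqrt2 & \pm\sqrt3,\ (\pm1\pm\sqrt5)/2\\ \hline
\text{present exactly when} & q<1 & q<1/2 & q<1/3 & q<1/4
\end{array}
\]
The case $\theta=0$ could also be approached through the formula of \cite{BLS1,BLS2}. Our argument starts from the theorem of \cite{S2} and covers all $\theta$ together. We further find how fast each peak disappears, and show that the smoothed density of $\nu_q$ at the band center is bounded exactly when $q>1$.

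These results limit the range of the formulae in \cite{RAKK,NR}. In the Kolmogorov distance, EMA keeps a positive error as $\alpha\to1$ for every $q<1$. The leading term of the $1/p$ expansion is asymptotically exact along a sequence of parameters if and only if $q\to\infty$.

The sections proceed in the following order. In \S2 we define the model and quote the known results that we use. In \S3 we construct $\nu_q$ and bound the peaks from below by removing the hubs. In \S4 the converse bound is derived and (\ref{main}) is proved. In \S5 and \S6 we study the weights of the peaks and the band center. In \S7 the exact spectrum is compared with the integral equations of \cite{RAKK,NR}.

\section{Cavity Method}

Let there be $N$ nodes, and put $P_j=j^{-\alpha}/\sum_{l=1}^Nl^{-\alpha}$. As in \cite{NR}, we use the version of the static model with independent edges. The nodes $j\ne l$ are joined with probability
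\begin{equation}
f_{jl}=1-\e^{-pNP_jP_l},
\end{equation}
and $J$ is the adjacency matrix. Throughout the paper we write
\begin{equation}
\delta=1-\alpha,\qquad q=p\,\delta^2 .
\end{equation}
The node $j=xN$ is said to have position $x$ and weight $w=x^{-\alpha}\ge1$. As $N\to\infty$, its expected degree tends to $qw/\delta$, and $Nf_{jl}\to qww'$ for two nodes of weights $w$ and $w'$. Averages over the weight are denoted by
\begin{equation}\label{av}
\av{F(w)}=\int_0^1F(x^{-\alpha})\,\dd x=\frac1\alpha\int_1^\infty F(w)\,w^{-1-1/\alpha}\,\dd w .
\end{equation}
We also use this notation at $\alpha=1$, where for $b>0$
\begin{equation}\label{one}
\av{w\e^{-bw}}=E_1(b),\qquad \av{1-(1+bw)\e^{-bw}}=1-\e^{-b}.
\end{equation}
Here $E_1$ is the exponential integral. It satisfies \cite[\S5.1]{AS}
\begin{equation}\label{e1}
\ln(1/b)-1\le E_1(b)\le \e^{-b}\ln(1+1/b)\le \e^{-b}/b .
\end{equation}
Distributions are compared in the Kolmogorov distance
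\[
d(\nu,\nu')=\sup_\mu\,\bigl|\nu((-\infty,\mu])-\nu'((-\infty,\mu])\bigr| .
\]
Note that $|\nu(\{\theta\})-\nu'(\{\theta\})|\le2d(\nu,\nu')$ for every $\theta$.

For fixed $q>0$ and $0<\alpha<1$, the network converges locally in probability to a random tree $T$ \cite[Chapter 3]{H}. The root $o$ has a uniform position in $(0,1)$. The positions $y$ of the children of a node of weight $w$ form a Poisson process of intensity $qw\,y^{-\alpha}\dd y$. We need the following two facts about this tree.

\medskip\noindent
{\bf (A)} (See Theorem 1, \S1.2 and \S2.1 of \cite{S2}, and the references there.) Almost surely, the adjacency operators of $T$ and of the branches obtained by cutting an edge are essentially self-adjoint. Let $\nu_{q,\alpha}$ be the expectation of the spectral measure of $T$ at $o$. The eigenvalue distribution of $J$ converges to $\nu_{q,\alpha}$ in probability, in the distance $d$. If $m_v$ is the spectral measure at $v$ of the tree formed by $v$ and its descendants, then
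\begin{equation}\label{cav}
G_v(z):=\int\frac{m_v(\dd\mu)}{z-\mu}=\frac{1}{z-\sum_{u\ {\rm child\ of}\ v}G_u(z)},\qquad {\rm Im}\,z>0 .
\end{equation}
This recursion holds whichever node is taken as the root.

\medskip\noindent
{\bf (B)} (Theorem 2 and equation (44) of \cite{S2}, valid for every unimodular random tree.) Fix a real $\theta$. Let $S$ be the set of nodes at which the spectral measure of the whole tree $T$ has an atom at $\theta$. Let $\partial S$ be the set of nodes outside $S$ with a neighbour in $S$. Almost surely, every connected component of $S$ is a finite tree with eigenvalue $\theta$. If $S_o$ is the component containing $o$, then
\begin{equation}\label{salez}
\nu_{q,\alpha}(\{\theta\})=\E\left[\frac{{\bf 1}(o\in S)}{|S_o|}\right]-\Pb(o\in\partial S).
\end{equation}

\medskip
By (A), the weight $\nu_{q,\alpha}(\{\theta\})$ is the limit of the multiplicity of $\theta$ divided by $N$. By (B), it vanishes if $\theta$ is not an eigenvalue of a finite tree, and in that case we set $n(\theta)=\infty$. In the derivations of \S3--\S5 we fix $\theta$ with $n=n(\theta)<\infty$.

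\section{Hub Removal}

Let us remove the nodes with positions $x\le\varepsilon$. By interlacing, the number of eigenvalues below a given value decreases by an amount between $0$ and $\varepsilon N$. We apply this to two networks, with parameters $(q',\alpha')$ and $(q'',\alpha'')$, whose edges are generated from the same uniform random variables. The difference of the two remaining matrices has rank at most twice the number of edges present in only one of them. Therefore
\begin{equation}
d(\nu_{q',\alpha'},\nu_{q'',\alpha''})\le\varepsilon+\int_\varepsilon^1\!\!\int_\varepsilon^1
\left|q'(xy)^{-\alpha'}-q''(xy)^{-\alpha''}\right|\dd x\,\dd y .
\end{equation}
For fixed $\varepsilon$, the integral tends to zero when both pairs of parameters tend to $(q,1)$. Since $d$ is a complete metric, there is a probability measure $\nu_q$ such that
\begin{equation}\label{limit}
d(\nu_{q',\alpha},\nu_q)\to0\quad\text{as}\quad(q',\alpha)\to(q,1).
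\end{equation}
In particular, the weight of every peak converges.

The same removal produces eigenvectors, by the cancellation mechanism used in \cite{KE,BES}. An eigenvector of the remaining network, extended by zero, is an eigenvector of $J$ if it satisfies one linear condition at each removed node. Hence the multiplicity of $\theta$ in $J$ is at least the number of remaining components with eigenvalue $\theta$, minus $\varepsilon N$.

Put $\varepsilon=\e^{-L}$ and
\begin{equation}
h(L)=\int_\varepsilon^1x^{-\alpha}\dd x=\frac{1-\e^{-\delta L}}{\delta},\qquad
L-\frac{\delta L^2}{2}\le h(L)\le L .
\end{equation}
After the removal, a node of weight $w$ has expected degree $qh(L)w$. Choose a tree $H$ with $n$ nodes and eigenvalue $\theta$, and let $d_1,\dots,d_n$ be its degrees. The expected number of components isomorphic to $H$, divided by $N$, tends to
\[
\frac{q^{n-1}}{|{\rm Aut}\,H|}\prod_{i=1}^n\int_\varepsilon^1w^{d_i}\e^{-qh(L)w}\,\dd x .
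\]
Since $1\le w\le1/x$, we obtain
\begin{equation}\label{low0}
\nu_{q,\alpha}(\{\theta\})\ge\frac{q^{n-1}}{n!}\left(\int_\varepsilon^1\e^{-qh(L)/x}\,\dd x\right)^n-\varepsilon .
\end{equation}
Let $L\ge1$. On the interval $0\le1-x\le1/\{2(1+q)L\}$ we have $qh(L)/x\le qh(L)+1$. It follows that
\begin{equation}\label{low}
\nu_{q,\alpha}(\{\theta\})\ge\e^{-L}\left(c_0\,\e^{\Delta(L)}-1\right),\qquad
\Delta(L)=L-qn\,h(L)-n\ln L,
\end{equation}
where $c_0=q^{n-1}/[n!\{2\e(1+q)\}^n]$. By (\ref{limit}), the same bound holds for $\nu_q$ with $h(L)=L$. If $qn<1$, we then have $\Delta(L)\to\infty$ as $L\to\infty$, and so $\nu_q(\{\theta\})>0$.

\section{Delta Peaks}

We next show that no other mechanism can sustain a peak when $qn\ge1$. We begin at $\alpha<1$, with a classification of nodes taken from \cite[\S2.2]{S2}. A node $v$ is called {\em resonant} if $m_v(\{\theta\})>0$, and {\em blocked} if it has a resonant child.

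As $\eta\downarrow0$ we have $i\eta\,G_v(\theta+i\eta)\to m_v(\{\theta\})$. Thus $v$ is resonant exactly when the denominator in (\ref{cav}) is $O(\eta)$ at $z=\theta+i\eta$. If $v$ is blocked, the imaginary part of that denominator is at least a positive constant times $1/\eta$, so that $G_v=O(\eta)$. Consequently a blocked node is not resonant, and blocked children have no influence on whether their parent is resonant.

Let $r(w)$ be the probability that a node of weight $w$ is resonant, and define
\begin{equation}\label{ab}
b=q\av{w\,r(w)},\qquad a=q\av{w\,\e^{-bw}} .
\end{equation}
The number of resonant children of such a node is Poisson with mean $bw$. It is therefore unblocked with probability $\e^{-bw}$, and the number of its unblocked children is Poisson with mean $aw$. Since $r(w)\le\e^{-bw}$ and $bw\,\e^{-bw}\le1/\e$, we have
\begin{equation}\label{order}
0<b\le a\le\frac{q}{\e\,b}.
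\end{equation}
Here $b>0$ because, with positive probability, $T$ is a copy of $H$ rooted at a node where an eigenvector for $\theta$ is nonzero.

Suppose that the root has two resonant children $u$ and $u'$. Then it is blocked, so $o\notin S$. When the tree is rooted at $u$, the node $o$ is a child blocked by $u'$, so $u\in S$. Hence $o\in\partial S$. Since also $|S_o|\ge n$ whenever $o\in S$, formula (\ref{salez}) gives
\begin{equation}\label{up}
0\le\nu_{q,\alpha}(\{\theta\})\le\frac{\av{r}}{n}-\av{1-(1+bw)\e^{-bw}}\le\frac{b}{qn}.
\end{equation}

The last step used $w\ge1$, and it can be sharpened. Given their number, the subtrees of the unblocked children are independent, with a common law that does not depend on the weight of the parent. Hence $r(w)=\e^{-aw}\sum_kc_k(aw)^k/k!$ with constants $c_k\in[0,1]$, and $r(w)\e^{aw}$ is nondecreasing. The ratio of $r(w)w^{-1-1/\alpha}$ to $\e^{-(a+1+1/\alpha)w}$ is then nondecreasing on $[1,\infty)$. After normalisation, the first density therefore has a mean at least that of the second. In other words,
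\begin{equation}\label{tilt}
\av{w\,r(w)}\ge\left(1+\frac{1}{a+1+1/\alpha}\right)\av{r(w)}.
\end{equation}
The following lemma shows that these relations become incompatible at $\alpha=1$.

\begin{lemma}\label{key}
Let $n\ge1$ and $qn\ge1$. There is no $b>0$ such that, with $a=qE_1(b)$,
\begin{equation}\label{imp}
b\le a\qquad\text{and}\qquad qn\left(1+\frac{1}{a+2}\right)\le\frac{b}{1-\e^{-b}} .
\end{equation}
\end{lemma}

\begin{proof}
If $b\ge\ln2$, then (\ref{e1}) gives $E_1(b)<\e^{-b}\le1-\e^{-b}$. The first condition implies $q>b/(1-\e^{-b})$, which contradicts the second.

Let $b<\ln2$. Using $qn\ge\max(1,q)$ and $bE_1(b)\le1/\e$, we find
\[
qn\left(1+\frac1{a+2}\right)\ge1+\frac{1}{E_1(b)+2}\ge1+\frac{b}{1/\e+2\ln2}>1+0.56\,b .
\]
On the other hand, $y\coth y\le1+y^2/3$ gives
\[
\frac{b}{1-\e^{-b}}=\frac b2+\frac b2\coth\frac b2\le1+\frac b2+\frac{b^2}{12}<1+0.56\,b .\qedhere
\]
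\end{proof}

\begin{lemma}\label{small}
If $(q,\alpha)\to(q_0,1)$ and $q_0n\ge1$, then $b\to0$.
\end{lemma}

\begin{proof}
By (\ref{order}), $b$ is bounded. Suppose that it has a positive limit along a subsequence. From (\ref{ab}), (\ref{up}) and (\ref{tilt}) we have
\[
qn\left(1+\frac{1}{a+1+1/\alpha}\right)\av{1-(1+bw)\e^{-bw}}\le b .
\]
We pass to the limit here and in (\ref{ab}) and (\ref{order}), using dominated convergence and (\ref{one}). The result is a solution of (\ref{imp}) for $q_0$, contrary to Lemma \ref{key}.
\end{proof}

Lemma \ref{small} and (\ref{up}) show that $\nu_q(\{\theta\})=0$ for $qn\ge1$. Together with \S3, this proves our main result.

\begin{theorem}\label{T1}
For every $q>0$, the distribution $\nu_{q,\alpha}$ converges in the Kolmogorov distance to a probability measure $\nu_q$ as $\alpha\to1$. For every real $\theta$, we have $\nu_q(\{\theta\})>0$ if and only if $\theta$ is an eigenvalue of a tree with fewer than $1/q$ nodes.
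\end{theorem}

\section{Weights of the Peaks}

In order to see that (\ref{low}) also has the correct size, we need an upper bound on $\av r=\Pb(o\in S)$. In this section $(q,\alpha)\to(q_0,1)$ with $q_0n\ge1$, and $C$ denotes constants depending only on $q_0$ and $n$.

Suppose that $o\in S$, and let $u\notin S_o$ be a child of $v\in S_o$. Take a square summable eigenvector $\psi$ for $\theta$ with $\psi(v)\ne0$. Since $u\notin S$, we have $\psi(u)=0$. The eigenvalue equation at $u$ then shows that $\psi(u')\ne0$ for some child $u'$ of $u$. The restriction of $\psi$ to the subtree of $u'$ is an eigenvector of that subtree. Thus $u'$ is resonant and $u$ is blocked.

It follows that $\Pb(o\in S,\,|S_o|=k)$ is at most the expected number of subtrees of $k$ nodes which contain $o$ and whose outside children are all blocked. By the Mecke formula for Poisson processes \cite[Chapter 4]{LP}, this number is
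\[
\frac{q^{k-1}}{(k-1)!}\sum_{\rm trees}\av{\prod_{i=1}^kw_i^{d_i}\e^{-aw_i}}
=\frac{q^{k-1}}{(k-1)!}\av{\Bigl(\sum_{i=1}^kw_i\Bigr)^{k-2}\prod_{i=1}^kw_i\e^{-aw_i}} .
\]
The sum runs over the labelled trees on $\{1,\dots,k\}$, with degrees $d_i$, and the $w_i$ are averaged independently. The equality is the weighted form of Cayley's formula. Since $y^{k-2}\le(k-1)!\,\e^y$ for $y\ge1$, we obtain
\begin{equation}\label{rbound}
\av r\le\sum_{k\ge n}q^{k-1}\av{w\e^{-(a-1)w}}^k\le C\left(\frac{\e^{-a}}{a}\right)^n
\end{equation}
for large $a$. The last step uses $\av{w\e^{-(a-1)w}}\le\e^{-(a-1)}/\{\alpha(a-1)\}$.

Now write $b=\e^{-L}$. By Lemma \ref{small}, $L\to\infty$, and hence $h(L)\to\infty$. We have
\[
a\ge q\int_b^1x^{-\alpha}(1-bx^{-\alpha})\,\dd x\ge q\,h(L)-q .
\]
The weights $w\ge1/b$ give $\av{1-(1+bw)\e^{-bw}}\ge(1-2/\e)\,b^{1/\alpha}$. Inserting these estimates and (\ref{rbound}) into (\ref{up}), we arrive at
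\begin{equation}\label{star}
\nu_{q,\alpha}(\{\theta\})\le\frac{\e^{-L}}{qn},\qquad
\frac L\alpha\ge qn\,h(L)+n\ln h(L)-C .
\end{equation}

\begin{theorem}\label{T2}
Fix $\theta$ with $n=n(\theta)<\infty$.

\noindent{\rm (i)} If $q$ is fixed with $qn>1$, and $\ell$ is the positive root of $\ell=qn(1-\e^{-\ell})$, then
\[
\ln\nu_{q,\alpha}(\{\theta\})\sim-\frac{\ell}{1-\alpha}\qquad(\alpha\to1).
\]
{\rm (ii)} If $qn=1$, then
\[
\ln\nu_{q,\alpha}(\{\theta\})\sim-\left(\frac{n}{1-\alpha}\ln\frac{1}{1-\alpha}\right)^{1/2}\qquad(\alpha\to1).
\]
{\rm (iii)} If $qn=1-t$, then
\[
\ln\nu_q(\{\theta\})\sim-\frac nt\ln\frac1t\qquad(t\downarrow0).
\]
\end{theorem}

\begin{proof}
In each case denote the right hand side by $-L_0$, and fix $0<s<1$.

For the lower bounds we use (\ref{low}) at $(1+s)L_0$. In case (i), $\delta\,\Delta((1+s)L_0)$ has a positive limit. In case (ii), $\Delta((1+s)L_0)\sim\{(1+s)^2-1\}(n/2)\ln(1/\delta)$. In case (iii), where $h(L)=L$, we have $\Delta((1+s)L_0)\sim sn\ln(1/t)$. In all cases $\Delta\to\infty$, so the weight is eventually at least $\e^{-(1+s)L_0}$.

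For the upper bounds it suffices to show that the number $L$ in (\ref{star}) eventually exceeds $(1-s)L_0$.

(i) Division of (\ref{star}) by $h(L)$ gives $\liminf\delta L/(1-\e^{-\delta L})\ge qn$. The function $y/(1-\e^{-y})$ is increasing and equals $qn$ at $y=\ell$. Hence $\liminf\delta L\ge\ell$.

(ii) Suppose that $L\le(1-s)L_0$ along a subsequence. Then $\delta L\to0$, and (\ref{star}) gives $\delta L^2/2\ge n\ln L-C$. Thus $L^2/\ln L\ge(2n-o(1))/\delta$. However, $L^2/\ln L$ is increasing for $L\ge2$, and its value at $(1-s)L_0$ is asymptotic to $(1-s)^2\,2n/\delta$. This is a contradiction.

(iii) By Theorem \ref{T1} we may choose, for each $t$, a value of $\alpha$ with $\delta\le t^3$ and $\nu_{q,\alpha}(\{\theta\})\ge\nu_q(\{\theta\})/2$. Then (\ref{star}) applies with $q_0=1/n$. If $L\le(1-s)L_0$ along a subsequence, then $\delta L^2\to0$, and (\ref{star}) gives $tL\ge n\ln L-C$. Thus $L/\ln L\ge(n-o(1))/t$. This is again impossible, because $L/\ln L$ is increasing for $L\ge3$ and its value at $(1-s)L_0$ is asymptotic to $(1-s)n/t$.
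\end{proof}

Isolated copies of $H$ have a density $\e^{-(qn+o(1))/\delta}$. Since $\ell<qn$, the peak is exponentially heavier than that even above its threshold.

\section{Band Center}

For $q\ge1$ no peak remains, and we ask whether the density at the band center is finite. Define
\begin{equation}
M_q(\eta)=\int\frac{\eta}{\mu^2+\eta^2}\,\nu_q(\dd\mu),
\end{equation}
so that $M_q(\eta)/\pi$ is the density at zero smoothed over a width $\eta$. We study the recursion (\ref{cav}) on the imaginary axis, as was done for locally finite trees in \cite{BLS1,CS}. In this section $c$ and $C$ are positive constants depending only on $q$.

The spectral measures of a tree are symmetric, so $G_v(i\eta)=-i\tau$ with $0<\tau\le1/\eta$. Let $\tau_w$ be this variable for a node of weight $w$, and let $X_w$ be the sum of the variables of its children. Then, for $s>0$,
\begin{equation}\label{rde}
\tau_w=\frac1{\eta+X_w},\qquad \E\,\e^{-sX_w}=\e^{-w\Psi(s)},\qquad
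\Psi(s)=q\av{w\,\E(1-\e^{-s\tau_w})}<\infty .
\end{equation}
Any family of laws satisfying (\ref{rde}) will be called a solution at $(\alpha,\eta)$. We allow $\alpha=1$. We also allow $\eta=0$, in which case $X_w$ and $\tau_w$ take values in $[0,\infty]$.

For $\eta>0$, the variable $X_w$ is distributed as the sum of the points $t_j$ of a Poisson process of intensity $w\Pi$, where $\Pi=q\av{w\,\Pb(\tau_w\in\cdot\,)}$. For $\varphi\ge0$, the Mecke formula gives
\begin{equation}\label{mecke}
\E\sum_j\frac{t_j}{\eta+X_w}\,\varphi\Bigl(\frac1{\eta+X_w-t_j},\,t_j\Bigr)
=w\int\E\left[\frac{\tau_w\tau'\,\varphi(\tau_w,\tau')}{1+\tau_w\tau'}\right]\Pi(\dd\tau').
\end{equation}
The average of this expression over $w$ is
\begin{equation}\label{sym}
\frac1q\iint\frac{\tau\tau'}{1+\tau\tau'}\,\varphi(\tau,\tau')\,\Pi(\dd\tau)\Pi(\dd\tau').
\end{equation}
For $\varphi=1$ it is at most $1$. Since $1+\tau\tau'\le(1+\tau)(1+\tau')$, we deduce
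\begin{equation}\label{apr}
\int\frac{\tau}{1+\tau}\,\Pi(\dd\tau)\le\sqrt q,\qquad\Psi(1)\le2\sqrt q .
\end{equation}
In the other direction, $1-\e^{-y}\ge y/(1+y)\ge\e^{-1/y}$ yields
\begin{equation}\label{dual}
\Psi(u)\ge q\,\e^{-\eta/u}\av{w\,\e^{-w\Psi(1/u)}} .
\end{equation}

From now on let $1/2\le\alpha\le1$ and $0<\eta\le1$. The last two bounds give $\Psi(1)\ge c$, and so $\Psi(s)\ge c\min(s,1)$ by concavity. Therefore
\begin{equation}\label{dom}
w\,\E\min(1,\tau_w)\le2w\,\E\frac1{1+X_w}=2w\int_0^\infty\e^{-s-w\Psi(s)}\dd s\le C .
\end{equation}
These estimates provide compactness. Any sequence of such solutions has a subsequence along which $(\alpha,\eta)$ converges and $\Psi$ converges pointwise on $(0,\infty)$. Then $X_w$ and $\tau_w$ converge in law on $[0,\infty]$. By (\ref{av}), (\ref{dom}) and dominated convergence, the limit is again a solution. Letting $\alpha\to1$ in the solution given by the tree, we obtain for each $0<\eta\le1$ a solution at $(1,\eta)$ with
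\begin{equation}\label{Mq}
M_q(\eta)=\av{\E\tau_w}.
\end{equation}
We fix these solutions and denote their data by $\Psi_\eta$ and $\Pi_\eta$. In the rest of the section $\alpha=1$.

\begin{lemma}\label{tight}
Let $q\ge1$. Every limit $\Psi$ of $\Psi_\eta$ along a sequence $\eta\to0$ satisfies $\Psi(0+)=0$. Consequently $\lim_{s\to0}\limsup_{\eta\to0}\Psi_\eta(s)=0$.
\end{lemma}

\begin{proof}
Put $b=\Psi(0+)$ and $a=\Psi(\infty)\ge b$, and suppose that $b>0$. In the limiting solution, $\Pb(X_w=0)=\e^{-aw}$ and $\Pb(X_w<\infty)=\e^{-bw}$. Letting $s\to\infty$ and $s\to0$ in (\ref{rde}), we find
\begin{equation}\label{cycle}
a=qE_1(b),\qquad b=q\av{w\e^{-aw}}\ge q\left(1+\frac1{a+2}\right)\av{\e^{-aw}}.
\end{equation}
The inequality is (\ref{tilt}), whose proof applies to $r(w)=\e^{-aw}$ at $\alpha=1$.

Fix $u>1$, and let $I_\eta$ be the integral (\ref{sym}) with $\varphi={\bf 1}(\tau<1/u,\ \tau'>u)$. Let $U>u$, and let $Y$ be the sum of the points $t_j\le u$. If two points exceed $U$, the sum in (\ref{mecke}) is at least $1-(\eta+Y)/U$. By (\ref{apr}) we have $\E Y\le w(1+u)\sqrt q$, and also
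\[
\Psi_\eta(s)\le\Pi_\eta(\tau>U)+s(1+U)\sqrt q .
\]
The latter bound shows that $\liminf\Pi_\eta(\tau>U)\ge b$ along the sequence. We let $\eta\to0$ and then $U\to\infty$ for each $w$, and apply Fatou's lemma. This gives
\[
\liminf I_\eta\ge\av{1-(1+bw)\e^{-bw}}=1-\e^{-b}.
\]
The integral (\ref{sym}) is unchanged when the arguments of $\varphi$ are exchanged. After the exchange, the sum in (\ref{mecke}) is at most $1$, and it vanishes unless $X_w\le2/u$. Letting $\eta\to0$ and then $u\to\infty$, we conclude that $1-\e^{-b}\le\av{\e^{-aw}}$. With (\ref{cycle}), this contradicts Lemma \ref{key} for $n=1$. The last assertion follows by compactness and the monotonicity of $\Psi_\eta$.
\end{proof}

\begin{theorem}\label{T3}
If $0<q\le1$, then $M_q(\eta)\to\infty$ as $\eta\to0$. If $q>1$, then
\begin{equation}
\frac{1}{2\sqrt q}<\liminf_{\eta\to0}M_q(\eta)\le\limsup_{\eta\to0}M_q(\eta)<\infty .
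\end{equation}
\end{theorem}

\begin{proof}
For $q<1$ the claim follows from the peak at zero.

{\em Upper bound.} Let $q>1$ and $\gamma=(1+q)/2$. For small $\eta$ and all $u\ge1$, (\ref{dual}) and (\ref{e1}) give $\Psi_\eta(u)\ge\gamma\{-\ln\Psi_\eta(1/u)-1\}$. Markov's inequality gives $\Pb(\tau_w>u)\le\e^{1-w\Psi_\eta(u)}$. Since $\Psi_\eta(u)\ge c$, we obtain
\[
\Pi_\eta(\tau>u)\le\e\,q\,E_1(\Psi_\eta(u))\le C\,\Psi_\eta(1/u)^\gamma .
\]
The function $A(u)=\int\min(\tau,u)\,\Pi_\eta(\dd\tau)$ has derivative $\Pi_\eta(\tau>u)$ almost everywhere, and $\Psi_\eta(1/u)\le A(u)/u\le2\Psi_\eta(1/u)$. Thus $A'(u)\le C\{A(u)/u\}^\gamma$. Integration from $u_0\ge1$ yields
\[
A(u)^{1-\gamma}\ge u_0^{1-\gamma}\left[\{A(u_0)/u_0\}^{1-\gamma}-C\right],\qquad u\ge u_0 .
\]
By Lemma \ref{tight}, we can fix $u_0$ so that the square bracket is at least $1$ for all small $\eta$. Then $q\av{w\,\E\tau_w}=A(\infty)\le u_0$, and (\ref{Mq}) gives $M_q(\eta)\le u_0/q$.

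{\em Lower bounds.} Let $q\ge1$. Take a sequence $\eta\to0$ which realises $\liminf M_q(\eta)$ and along which the solutions converge. For the limiting solution put
\[
g(w)=w\,\E\tau_w=\int_0^\infty\e^{-w\Psi(s/w)}\dd s,\qquad A=q\av{g}\in(0,\infty].
\]
Since $\Psi$ is concave and nonnegative, $g$ is nonincreasing. Fatou's lemma and Chebyshev's inequality for monotone functions give
\begin{equation}\label{cheb}
\liminf_{\eta\to0} M_q(\eta)\ge\av{g/w}\ge\av g\av{1/w}=\frac{A}{2q}.
\end{equation}
If $A=\infty$ there is nothing more to prove, so assume $A<\infty$. Then $\Psi(s)<As$ for all $s>0$, and hence $g(w)>1/A$. This gives $A>\sqrt q$, which proves the strict lower bound.

It remains to exclude $A<\infty$ when $q=1$. In that case $g(2)<\infty$, and for $s\ge2$
\[
\Psi(s)\le\av{\min(w,s\,g(w))}\le\ln s+g(2).
\]
Consequently, for $w>1$,
\[
g(w)\ge\int_2^\infty\e^{-w\Psi(s)}\dd s\ge\frac{2^{1-w}\e^{-wg(2)}}{w-1}.
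\]
This is not integrable at $w=1$, contrary to $A<\infty$.
\end{proof}

The number $1/(2\sqrt q)$ is $\pi$ times the leading term of (\ref{nr}) at $\alpha=1$. That term is therefore strictly too small for every finite $q$.

\section{Integral Equations}

We now compare the exact spectrum with the two approximations. With $w(x)=x^{-\alpha}$, the EMA equation of \cite{NR} reads
\begin{equation}\label{ema}
\frac1{\sigma(x)}=z-q\,w(x)\int_0^1\frac{w(y)\,\sigma(y)}{1-\sigma(x)\sigma(y)}\,\dd y .
\end{equation}
By an {\em EMA distribution} we mean a measure $\nu^{\rm EMA}_{q,\alpha}=\int_0^1m_x\,\dd x$, where the $m_x$ are symmetric probability measures whose transforms $\sigma(x)=\int m_x(\dd\mu)/(z-\mu)$ solve (\ref{ema}) for all ${\rm Im}\,z>0$. What follows applies to every such solution.

Both $1/\sigma(y)$ and $-\sigma(x)$ have positive imaginary parts. Hence the integral in (\ref{ema}) has modulus at most $\av w/|{\rm Im}\,\sigma(x)|$. If $m_x$ has an atom at $\theta$, this bound and $1/\sigma(x)$ both tend to zero as $z=\theta+i\eta\to\theta$, which forces $\theta=0$. Thus EMA has no peak away from zero.

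At $z=i\eta$ we write $\sigma(x)=-i\tau(x)$, and (\ref{ema}) becomes
\begin{equation}\label{emai}
1=\eta\tau(x)+q\,w(x)\int_0^1w(y)F(x,y)\,\dd y,\qquad F(x,y)=\frac{\tau(x)\tau(y)}{1+\tau(x)\tau(y)} .
\end{equation}
As $\eta\to0$, we have $\eta\tau(x)\to m_x(\{0\})$ and $\tau(x)/\eta\to\int\mu^{-2}m_x(\dd\mu)$. Let $K$ be the set of $x$ for which the first limit is positive, and $R$ the set for which the second is finite. Then $F\to1$ on $K\times R^c$ and $F\to0$ on $R\times K^c$. We integrate (\ref{emai}) over $K$ and over $R$, and subtract. The integrals over $K\times R$ and $R\times K$ cancel, and dominated convergence gives
\[
\nu^{\rm EMA}_{q,\alpha}(\{0\})=|K|-|R|-q\int_Kw(x)\,\dd x\int_{R^c}w(y)\,\dd y .
\]
Suppose that $\alpha\ge1/2$ and $q\ge1/2$, and put $U=(1-|K|)^{1/2}$ and $V=|R|^{1/2}$. Since $w(x)\ge x^{-1/2}$, the two integrals are at least $2(1-U)$ and $2(1-V)$. Therefore
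\[
\nu^{\rm EMA}_{q,\alpha}(\{0\})\le1-U^2-V^2-2(1-U)(1-V)=-(1-U-V)^2\le0,
\]
and EMA has no peak at all in this range. Theorem \ref{T1} now gives the following lower bound.

\begin{theorem}\label{T4}
Fix $0<q<1$. Put $\theta=1$ if $q<1/2$, and $\theta=0$ otherwise. For any choice of EMA distributions,
\begin{equation}
\liminf_{\alpha\to1}\,d(\nu_{q,\alpha},\nu^{\rm EMA}_{q,\alpha})\ge\tfrac12\,\nu_q(\{\theta\})>0 .
\end{equation}
\end{theorem}

The leading term of the $1/p$ expansion is obtained by dropping the product $\sigma(x)\sigma(y)$ from (\ref{ema}). This gives the equation of \cite{RAKK},
\begin{equation}\label{rakk}
\sigma=\frac1{z-w\Sigma},\qquad\Sigma=q\av{w\sigma},\qquad{\rm Im}\,\Sigma<0 .
\end{equation}
The function $\av\sigma$ is the transform of a symmetric probability measure $\nu^\infty_{q,\alpha}$. It is the free multiplicative convolution of the law of $\sqrt q\,w$ with the semicircle law \cite{DLZ}. The imaginary part of (\ref{rakk}) gives $q\av{w^2|\sigma|^2}\le1$, so $\nu^\infty_{q,\alpha}$ has a density bounded by $1/(\pi\sqrt q)$.

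\begin{theorem}\label{T5}
Along any sequence of parameters $p>0$ and $0<\alpha<1$, we have $d(\nu_{q,\alpha},\nu^\infty_{q,\alpha})\to0$ if and only if $q=p(1-\alpha)^2\to\infty$.
\end{theorem}

\begin{proof}
Let $M(\eta)$ and $M^\infty(\eta)$ be the integrals of $\eta/(\mu^2+\eta^2)$ against the two measures. By (\ref{rakk}), $M^\infty(\eta)=\av{1/(\eta+wA_\infty)}$, where $A_\infty$ is the fixed point of the decreasing function $f(A)=q\av{w/(\eta+wA)}$. Since $q/(\eta+A)\le f(A)\le q/A$, we have
\begin{equation}\label{ainf}
\sqrt q-\eta\le A_\infty\le\sqrt q .
\end{equation}

For the tree, put $A=q\av{w\,\E\tau_w}$ and $\kappa=1+\eta^{-2}$. Equation (\ref{mecke}) with $\varphi=1$, together with $\tau\le1/\eta$, shows that $1-\eta\,\E\tau_w$ lies between $wA\,\E\tau_w/\kappa$ and $wA\,\E\tau_w$. Hence
\[
\frac1{\eta+wA}\le\E\tau_w\le\frac{\kappa}{\eta+wA}.
\]
It follows that $f(A)\le A\le\kappa f(A)$, and so $A_\infty\le A\le\kappa A_\infty$. Thus, for all $q$, $\alpha$ and $\eta>0$,
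\begin{equation}\label{ratio}
(1+\eta^{-2})^{-1}\le M(\eta)/M^\infty(\eta)\le1+\eta^{-2}.
\end{equation}

Suppose that $q\to\infty$, and divide the eigenvalues by $\sqrt q$. The rescaled measures $\nu^\infty_{q,\alpha}$ are tight, because at $\eta=y\sqrt q$ we have $\eta M^\infty(\eta)\ge\int_0^1xy/(1+xy)\,\dd x$, which tends to $1$ as $y\to\infty$. Their limit points have densities bounded by $1/\pi$. By symmetry and (\ref{ratio}) at $\eta=y\sqrt q$, the rescaled measures $\nu_{q,\alpha}$ have the same weak limits along subsequences. Weak convergence to a continuous distribution implies convergence in $d$, so $d(\nu_{q,\alpha},\nu^\infty_{q,\alpha})\to0$.

Conversely, suppose that this distance tends to zero and that $(q,\alpha)\to(q_0,\alpha_0)$ along a subsequence, with $q_0<\infty$. Since $\nu^\infty_{q,\alpha}$ has no atom, $\nu_{q,\alpha}(\{0\})\to0$. If $\alpha_0<1$, this is prevented by the isolated nodes, whose fraction is $\av{\e^{-qw/\delta}}$. If $q_0=0$, it is prevented by (\ref{low0}) with $n=1$ and $\varepsilon=1/4$. In the remaining case, $\alpha_0=1$ and $q_0>0$. Then (\ref{limit}) and (\ref{ainf}) give
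\[
M_{q_0}(\eta)=\lim M^\infty(\eta)\le\frac1{2(\sqrt{q_0}-\eta)},\qquad0<\eta<\sqrt{q_0},
\]
which contradicts Theorem \ref{T3}.
\end{proof}

\section{Discussion}

We studied the spectrum of the static model as the degree exponent approaches $2$ and the mean degree grows like $q/(1-\alpha)^2$. Almost all edges then touch a vanishing fraction of the nodes, and these hubs impose only a small number of linear conditions on an eigenvector. Removing a fraction $\varepsilon$ of the nodes leaves trees with $n$ nodes at a density $\varepsilon^{qn}$, up to logarithmic factors. A peak survives exactly when this density exceeds $\varepsilon$ for small $\varepsilon$, which explains the thresholds $q=1,1/2,1/3,\dots$.

It follows that large expected degrees do not by themselves justify EMA or the $1/p$ expansion. For $q<1$, no approximation by an ordinary density can be asymptotically exact, whatever the number of correction terms. The leading term is asymptotically exact precisely when $p(1-\alpha)^2\to\infty$.

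Some questions are not settled here. We have not bounded the error of EMA from below for $q\ge1$. For $q>1$, we have not shown that $M_q(\eta)$ converges as $\eta\to0$, or that $\nu_q$ is absolutely continuous. It is also natural to expect that a peak which has disappeared leaves a singularity in the density, with an exponent depending on $q\,n(\theta)$.

\begin{thebibliography}{99}

\bibitem{BA} A.-L. Barab\'asi and R. Albert, Science {\bf 286} (1999) 509.
\bibitem{GKK} K.-I. Goh, B. Kahng and D. Kim, Phys. Rev. Lett. {\bf 87} (2001) 278701.
\bibitem{RAKK} G.J. Rodgers, K. Austin, B. Kahng and D. Kim, J. Phys. {\bf A38} (2005) 9431.
\bibitem{DLZ} A. Dembo, E. Lubetzky and Y. Zhang, {\em Empirical spectral distributions of sparse random graphs}, arXiv:1610.05186.
\bibitem{AHM} L. Avena, R.S. Hazra and N. Malhotra, {\em Limiting spectra of inhomogeneous random graphs}, arXiv:2312.02805.
\bibitem{NR} T. Nagao and G.J. Rodgers, {\em Spectral density of complex networks with a finite mean degree}, J. Phys. {\bf A41} (2008) 265002, arXiv:0803.1042.
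\bibitem{SC} G. Semerjian and L.F. Cugliandolo, J. Phys. {\bf A35} (2002) 4837.
\bibitem{KE} S. Kirkpatrick and T.P. Eggarter, Phys. Rev. {\bf B6} (1972) 3598.
\bibitem{BG} M. Bauer and O. Golinelli, J. Stat. Phys. {\bf 103} (2001) 301.
\bibitem{S1} J. Salez, J. Combin. Theory Ser. B {\bf 111} (2015) 249.
\bibitem{BLS1} C. Bordenave, M. Lelarge and J. Salez, Ann. Probab. {\bf 39} (2011) 1097.
\bibitem{BLS2} C. Bordenave, M. Lelarge and J. Salez, Probab. Theory Relat. Fields {\bf 157} (2013) 183.
\bibitem{S2} J. Salez, {\em Spectral atoms of unimodular random trees}, J. Eur. Math. Soc. {\bf 22} (2020) 345. Numbering as in arXiv:1609.09374.
\bibitem{AS} M. Abramowitz and I.A. Stegun, {\em Handbook of Mathematical Functions} (Dover, 1965).
\bibitem{H} R. van der Hofstad, {\em Random Graphs and Complex Networks}, Vol. 2 (Cambridge University Press, 2024).
\bibitem{BES} S. Bhamidi, S.N. Evans and A. Sen, J. Theor. Probab. {\bf 25} (2012) 613.
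\bibitem{LP} G. Last and M. Penrose, {\em Lectures on the Poisson Process} (Cambridge University Press, 2017).
\bibitem{CS} S. Coste and J. Salez, Ann. Probab. {\bf 49} (2021) 2012, arXiv:1809.07587.

\end{thebibliography}
\end{document}
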